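# A SHARP LOWER BOUND ON THE ORDER OF GENERALIZED AUGMENTED LAGRANGIANS FOR THE GRADIENT METHOD WITH DIMINISHING STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the gradient method applied to a generalized augmented Lagrangian of order $0<\alpha<1$, for a $C^3$ equality constrained program with a compact regular feasible set. The step sizes are prescribed, diminishing, nonsummable, and nonincreasing up to a factor of two. For one constraint, we determine exactly which small step sizes allow runs started near the feasible set to settle on it. Such step sizes exist if and only if $\alpha\ge(3-\sqrt5)/2$. Below this order, almost every such run makes a jump of fixed length, however small the step sizes are. Above it, for any number of constraints, suitable randomized step sizes lead from a random nearby point to the KKT set with high probability, under a Sard condition. We also show that, below this order, the critical size of the smoothing parameter is the power $1/(1-\alpha)$ of the step size.

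**Key words:** *equality constrained optimization, lower order augmented Lagrangian, gradient method, smoothing, lower bound*

**Mathematics Subject Classification:** *90C30, 65K05, 37E05*

## 1 Introduction

Generalized augmented Lagrangians were introduced in [8] by dropping the convexity of the augmenting function required in [12]. For the problem of minimizing $f$ subject to $g=0$, the main examples are
$$L(x)=f(x)+y^Tg(x)+r\|g(x)\|^\alpha ,$$
with the $\ell_1$ or the $\ell_\infty$ norm. Huang and Yang [9] showed that lowering the order $\alpha$ lowers the least local exact penalty parameter. They also proved, under linear independence of the constraint gradients, that stationary points converge to those of the constrained problem as $r\to\infty$. Since $L$ is not locally Lipschitz for $\alpha<1$, they considered it out of reach of unconstrained algorithms and replaced it by smooth approximations. Their theorems put no positive lower bound on $\alpha$ or on the smoothing parameter. It is natural to ask whether smoothing is really needed, and how far these two quantities can be lowered.

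The convergence theory of the subgradient method does not answer this question. It treats locally Lipschitz functions [3, 6], as do the counterexamples in [11], or convex and weakly convex functions [10]. Algorithms for non-Lipschitz terms such as $\|g\|^\alpha$ commonly use smoothing [2, 4, 14]. The gradient of the smoothed term has a Lipschitz constant of order $\epsilon^{\alpha-2}$, where $\epsilon$ is the smoothing parameter. A descent argument with step size $\lambda$ therefore asks for $\epsilon$ of order at least $\lambda^{1/(2-\alpha)}$.

In this paper, we answer the question for the gradient method with prescribed diminishing step sizes of order $\lambda_k$, started near a compact regular feasible set. The answer is governed by
$$\kappa=\frac1{(1-\alpha)(2-\alpha)},\qquad \alpha_*=\frac{3-\sqrt5}{2}=0.3819\ldots,$$
where $\kappa>1$ exactly when $\alpha>\alpha_*$. For one constraint and no smoothing, the method works with high probability for small step sizes if

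- $\alpha>\alpha_*$ and $\sum\lambda_k^\kappa<\infty$, or
- $\alpha=\alpha_*$ and $\sum\lambda_k/\log(1/\lambda_k)<\infty$.

In every other case almost every run is ejected (Theorems 3.1 and 3.2). The first positive statement extends to any number of constraints if the step sizes are randomized. In the remaining cases, smoothing with $\epsilon_k=O(\lambda_k^{1/(1-\alpha)})$ still lets most nearby runs be ejected when there is one constraint. On the other hand, small parameters with $\epsilon_k\to0$ and $\epsilon_k/\lambda_k^{1/(1-\alpha)}\to\infty$ always suffice (Theorems 4.1 and 4.2).

The closest earlier work known to us is in ergodic theory. For $f=0$, $g(x)=x$, $y=0$ and a constant step size, the iteration is an intermittent map of the type studied by Coates, Luzzatto and Mubarak [5]. It has a singularity of order $1-\alpha$ and a neutral fixed point of order $2-\alpha$ at infinity. For their class of interval maps, they prove that return times have a power tail whose exponent is the reciprocal of the product of the two orders. They also prove that the invariant measure is finite exactly when this product is below one. Thus $\kappa$ is their exponent. We need the tail estimate in $R^n$, uniformly for changing maps, and we obtain it by following curves of bounded distortion, an idea taken from partially hyperbolic dynamics [7]. Conditions of the form $\sum\lambda_k^\kappa<\infty$ are also familiar from stochastic approximation with heavy-tailed noise (see [13]). Here the heavy tail is produced by the deterministic iteration itself.

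## 2 Generalized Augmented Lagrangians and the Gradient Method

Consider the constrained program
$$\text{(CP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in R^n,\quad g(x)=(g_1(x),\dots,g_m(x))=0,$$
with feasible set $X_0$. We write $|\cdot|$ for the Euclidean norm and $g'$ for the Jacobian of $g$. The following is assumed throughout.

**(A)** $f$ and $g$ are of class $C^3$, $X_0$ is nonempty and compact, and $g'$ has rank $m$ on $X_0$.

Conclusions about KKT points use one more assumption, which by Sard's theorem holds for $C^\infty$ data.

**(B)** The values of $f$ at the KKT points of (CP) form a set with empty interior.

Fix $y\in R^m$, $r>0$ and $0<\alpha<1$. Put $\beta=1-\alpha$, so that $\kappa=1/\beta-1/(1+\beta)$. Let
$$F=f+y^Tg,\qquad L_k(x)=F(x)+rN_k(g(x))^\alpha .$$
In the *unsmoothed case*, $\epsilon_k=0$ and $N_k$ is $\|\cdot\|_1$ or $\|\cdot\|_\infty$, so $L_k=L$. In the *smoothed case*, $\epsilon_k>0$ and $N_k$ is one of the two approximations of [9],
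$$N_k(u)=\sum_j(u_j^2+\epsilon_k^2)^{1/2},\qquad N_k(u)=\Big[\sum_j(u_j^2+\epsilon_k^2)^k\Big]^{1/(2k)} .$$
In all cases $N_k$ is convex and $\sqrt m$-Lipschitz, and
$$N_k(0)\le m\epsilon_k,\qquad N_k(u)\ge\max\{\|u\|_\infty,\epsilon_k\}. \tag{1}$$

The gradient method is
$$x_{k+1}=x_k-\gamma_kv_k,\qquad v_k=\nabla F(x_k)+r\alpha N_k(g(x_k))^{-\beta}g'(x_k)^T\xi_k, \tag{2}$$
where $\xi_k\in\partial N_k(g(x_k))$ is a Borel function of $x_k$. The step is undefined only if $\epsilon_k=0$ and $x_k\in X_0$. We always assume that
$$\lambda_k\le\gamma_k\le2\lambda_k,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty . \tag{3}$$
The numbers $\gamma_k$ are fixed in advance unless stated otherwise. Define
$$S=\sum_k\pi(\lambda_k),\qquad \pi(\lambda)=\begin{cases}\lambda^\kappa,&\alpha>\alpha_*,\\ \lambda/\log(3+1/\lambda),&\alpha=\alpha_*,\\ \lambda,&\alpha<\alpha_*.\end{cases}$$
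Let $d(x)$ be the distance from $x$ to $X_0$, and let $U_\delta=\{x:d(x)<\delta\}$.

**Definition 2.1.** A run of (2) is *successful* if all iterates are defined, $d(x_k)\to0$ and $|x_{k+1}-x_k|\to0$.

In particular, every infinite run that converges to a feasible point is successful.

The letters $c,C$ denote positive constants that depend only on $f,g,y,r,\alpha$, and $a\asymp b$ means $cb\le a\le Cb$. By (A), there is a tube $V=\{d\le\delta_0\}$ on which the projection $p$ onto $X_0$ is $C^2$ and
$$|g(x)|\asymp d(x),\qquad |g'(x)^T\xi|\asymp|\xi| .$$
For $z\in X_0$, the derivative $p'(z)$ is the orthogonal projector $\Pi_z$ onto the tangent space, and $p(z+w)=z$ for short normal vectors $w$. Finally, put
$$t_k=\sum_{j<k}\lambda_j,\qquad s_k=\lambda_k^{1/(1+\beta)},\qquad h_k(x)=\lambda_k|g(x)|^{-\beta}.$$

**Lemma 2.1.** If $\delta_0$ is small enough, there are constants $K\ge\sqrt{2/\beta}$ and $\delta_1>0$ with the following properties. Let $x=x_k\in V\setminus X_0$ satisfy $|g(x)|\ge K\epsilon_k$, and put $h=h_k(x)$.

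(i) $|x_{k+1}-x|\asymp h$.

(ii) If $d(x)\ge Ks_k$, then $d(x_{k+1})\ge s_k$ and $d(x_{k+1})^{1+\beta}\le d(x)^{1+\beta}-c\lambda_k$.

(iii) If $d(x)\le\delta_1$ and $h\le\delta_1$, then for $0\le\theta\le2$ the point $x-\theta\lambda_kv_k$ lies in $V$ and
$$-\frac{d}{d\theta}\,\xi_k^Tg(x-\theta\lambda_kv_k)\asymp h .$$

*Proof.* Write $d=d(x)$. For $K\ge2m^{3/2}$, convexity and (1) give
$$\xi_k^Tg(x)\ge N_k(g(x))-N_k(0)\ge cd .$$
Hence $|\xi_k|\asymp1$. Also $N_k(g(x))\asymp d$, so
$$\lambda_kv_k=\vartheta h\,\big(g'(x)^T\xi_k+O(d^\beta)\big),\qquad\vartheta\asymp1 .$$
This gives (i). It also gives (iii), because $g'$ varies by $O(h)$ along the segment.

For (ii), let $w=x-p(x)$. Since $g'(x)w=g(x)+O(d^2)$, we have $\lambda_kv_k^Tw\ge chd$. Moreover, $h/d\le CK^{-1-\beta}$. For large $K$ it follows that $d(x_{k+1})\ge d/2\ge s_k$ and
$$d(x_{k+1})^2\le|w-\gamma_kv_k|^2\le d^2-chd .$$
Thus $d(x_{k+1})\le d-ch$. Multiplying by $d(x_{k+1})^\beta\le d^\beta$ proves (ii). □

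The next proposition shows that long steps are the only obstacle. The use of (B) in its second part is standard (see [1]).

**Proposition 2.1.** (i) There is $\delta_2>0$ with the following property. Let $\epsilon_k\to0$ and $\sigma_k\to0$, and let $d(x_1),\lambda_1,\sup\epsilon_k,\sup\sigma_k\le\delta_2$. Suppose that, whenever $x_k\in V$, the next iterate is defined and $|x_{k+1}-x_k|\le\sigma_k$. Then the run is successful.

(ii) Under (B), every limit point of a successful run is a KKT point of (CP).

*Proof.* (i) If $x_k\in V$, then either Lemma 2.1(ii) applies, or
$$d(x_{k+1})\le b_k:=C(s_k+\epsilon_k)+\sigma_k .$$
Hence $d(x_{k+1})\le\max\{d(x_k),b_k\}$, and the run stays in $V$ if $\delta_2$ is small. Since $\sum\lambda_k=\infty$, the second alternative occurs infinitely often. As $b_k\to0$, we get $d(x_k)\to0$.

(ii) For large $k$, let $z_k=p(x_k)$ and $\Pi_k=\Pi_{z_k}$. Since $\Pi_kg'(x_k)^T=O(d(x_k))$, (1) gives
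$$\Pi_kv_k=\Pi_k\nabla f(z_k)+O(d(x_k)^\alpha).$$
Write $x_{k+1}=z_k+w_k-\gamma_k\Pi_kv_k$. The vector $w_k$ is normal at $z_k$ and tends to zero. Therefore $p(z_k+w_k)=z_k$, and the uniform continuity of $p'$ yields
$$z_{k+1}-z_k=-\gamma_k\big(\Pi_k\nabla f(z_k)+o(1)\big).$$
With $G(z)=|\Pi_z\nabla f(z)|$, which vanishes exactly at KKT points, we obtain
$$|z_{k+1}-z_k|\le C\gamma_k,\qquad f(z_{k+1})=f(z_k)-\gamma_k\big(G(z_k)^2+o(1)\big).\tag{4}$$

Suppose that $f(z_k)$ does not converge. By (B) and compactness, there is a nondegenerate closed interval strictly between its lower and upper limits that contains no KKT value. By (4), for large $k$ the sequence cannot cross this interval upwards, a contradiction. So $f(z_k)$ converges.

Suppose that $G(z)>0$ at a limit point $z$. Choose a ball around $z$ on which $G$ is bounded away from zero. By (4) and $\sum\gamma_k=\infty$, the sequence $z_k$ leaves this ball after each late visit. Each late passage from the ball of half the radius to the outside lowers $f(z_k)$ by a fixed amount. This contradicts the convergence of $f(z_k)$. □

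## 3 Convergence Analysis

In this section, we first estimate how long the iterates take to return to the feasible set after crossing it. We then derive the lower and upper bounds.

### 3.1 Return Times for a Single Constraint

Let $m=1$. We allow smoothing here, for use in Section 4. Let $\Delta>0$ be sufficiently small; no constant below depends on it. Assume that
$$\lambda_1\le\Delta^4,\qquad K\epsilon_k\le\rho_k:=(\lambda_k/\Delta)^{1/\beta}. \tag{5}$$
Then $s_k\le\Delta^2$ and $\rho_k\le\Delta s_k$. Put
$$\Phi_k(x)=x-\gamma_k\nabla L_k(x),\qquad \nu=\nabla g/|\nabla g|,\qquad R_k=\{x\in V:\rho_k\le|g(x)|\le\Delta\}.$$
On $R_k$ we have $h_k\le\Delta$. By Lemma 2.1(iii), $\Phi_k(R_k)\subset V$ and
$$g(\Phi_k(x))=g(x)-\vartheta h_k(x)\operatorname{sign}g(x),\qquad\vartheta\asymp1,\quad x\in R_k. \tag{6}$$

**Definition 3.1.** Let $\Lambda$ be the constant chosen in Lemma 3.1 below. A $C^2$ curve $\varphi$ in $V$ with $\varphi'\ne0$ is *$k$-admissible* if the tangent of the angle between $\varphi'$ and the line spanned by $\nu(\varphi)$ is at most $1/10$, and
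$$|\varphi''|/|\varphi'|^2\le\Lambda/s_k .$$
It is a *$k$-arc of height $H$* if $|g|$ runs from $0$ to $H$ along it. A *$k$-core* is a $k$-arc whose outer end, where $|g|$ is largest, lies in $R_k$ and is mapped by $\Phi_k$ into $X_0$.

Along an admissible curve, $g$ is strictly monotone and $|(g\circ\varphi)'|\asymp|\varphi'|$. By (6), a $k$-core has height $\asymp s_k$, and hence length $\asymp s_k$. The derivative of $\log|\varphi'|$ with respect to arc length is at most $\Lambda/s_k$ in absolute value. So $|\varphi'|$ varies by a bounded factor on a core, and
$$\text{the share of the parameter interval taken by a piece of a $k$-core is}\ \asymp\ \frac{\text{variation of } g \text{ on the piece}}{s_k}. \tag{7}$$

**Lemma 3.1.** For a suitable constant $\Lambda$, the map $\Phi_k$ takes $k$-admissible curves in $R_k$ to $(k+1)$-admissible curves.

*Proof.* Let $\psi(u)=r(u^2+\epsilon_k^2)^{\alpha/2}$, so that
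$$\psi''(u)=r\alpha(u^2+\epsilon_k^2)^{\alpha/2-2}(\epsilon_k^2-\beta u^2).$$
For $u\neq0$ with $|u|\ge K\epsilon_k$ we have $|\psi'|\asymp|u|^{-\beta}$, $-\psi''\asymp|u|^{-1-\beta}$ and $|\psi'''|\le C|u|^{-2-\beta}$. Hence, at a point of $R_k$ and with $h=h_k$,
$$\Phi_k'=I+\mu\nu\nu^T+O(h),\qquad\|\Phi_k''\|\le C\mu/|g|,\qquad \mu:=-\gamma_k\psi''(g)|\nabla g|^2\asymp h/|g| .$$
Since $h\le\Delta$ and $h\le C\Delta\mu$, we have $h\le C\Delta\mu/(1+\mu)$.

The matrix $I+\mu\nu\nu^T$ divides the tangent of the angle with $\nu$ by $1+\mu$ and shortens no vector. The remainder in $\Phi_k'$ and the change of $\nu$ during the step alter the angle by $O(h)$. The new tangent is therefore at most
$$\frac{0.1}{1+\mu}+\frac{C\Delta\mu}{1+\mu}\le0.1 .$$

For $w=\varphi'/|\varphi'|$ we have $(w^T\nu)^2\ge0.99$. Thus $|\Phi_k'w|\ge1+0.9\mu$ and $\|\Phi_k'\|\le1+1.1\mu$. Also $|g|(1+\mu)\ge c(|g|+h)\ge cs_k$. Let $q=|\varphi''|/|\varphi'|^2$, and let $\tilde q$ be the same quantity for $\Phi_k\circ\varphi$. Using $(1+1.1\mu)(1+\mu/2)\le(1+0.9\mu)^2$, we get
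$$\tilde q\le\frac{(1+1.1\mu)q+C\mu/|g|}{(1+0.9\mu)^2}\le\frac{1}{1+\mu/2}\,q+\frac{\mu/2}{1+\mu/2}\cdot\frac{C'}{s_k}.$$
The right side is a convex combination. With $\Lambda=C'$, it gives $\tilde q\le\Lambda/s_k\le\Lambda/s_{k+1}$. □

**Lemma 3.2.** There are constants $c_1,c_2\in(0,1]$ such that, with $H=c_1\Delta$ and $T=c_2\Delta^{1+\beta}$, the following hold.

(i) On the part of a $k$-core that lies in $R_k$, we have $|g|+|g\circ\Phi_k|\asymp h_k$. A piece of this part, containing the outer end, is mapped by $\Phi_k$ onto a $(k+1)$-arc of height $H$.

(ii) A $k$-arc of height $H$ contains consecutive pieces $I_k,I_{k+1},\dots$, starting at $X_0$, one for each $l\ge k$ with $t_l-t_k\le T$. Steps $k,\dots,l-1$ of the method map $I_l$ onto an $l$-core. If $x_k\in I_l$, then $x_j\in R_j$ for $k\le j<l$, and
$$|g(x_j)|^{1+\beta}\le C(t_{l+1}-t_j),\qquad k\le j\le l .$$
At the outer end of $I_l$ we have $|g|^{1+\beta}\asymp t_{l+1}-t_k$.

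*Proof.* (i) By Lemma 3.1, $g\circ\Phi_k$ is strictly monotone on this part. It vanishes at the outer end. Where $|g|=\rho_k$, we have $h_k=\Delta$, so by (6) its sign is opposite to that of $g$ and its modulus is at least $c_1\Delta$. Both claims now follow from (6) and monotonicity.

(ii) Consider an $l$-arc of height between $H/2$ and $H$. On its part in $R_l$, the function $g\circ\Phi_l$ is strictly monotone. By (6), its sign is opposite to that of $g$ where $|g|=\rho_l$, and equal to that of $g$ at the outer end. Its unique zero cuts the arc into an $l$-core and an outer part, and $\Phi_l$ maps the outer part onto an $(l+1)$-arc.

On the outer part, put $u=|g|$ and $u'=|g\circ\Phi_l|$. Then $0\le u'\le u$ and $u-u'\asymp\lambda_lu^{-\beta}$, so
$$u^{1+\beta}-u'^{\,1+\beta}\asymp u^\beta(u-u')\asymp\lambda_l. \tag{8}$$
Apply this cut for $l=k,k+1,\dots$. If $c_2$ is small, (8) keeps the heights above $H/2$ as long as $t_l-t_k\le T$. The estimates follow by summing (8), since an $l$-core has height $\asymp s_l$. □

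We now define the return times. Fix $z\in X_0$ and a sign. The segment $x_1(a)=z\pm a\nu(z)$, $a\geq0$, stopped where $|g|=H$, is a $1$-arc. Let $J$ be the parameter interval of the union of its pieces $I_l$. By Lemma 3.2(ii), $J=[0,a^*]$ with $a^*\asymp\Delta$. Give $J$ the uniform probability $\mathbb P$, and disregard the countably many endpoints that arise below.

Set $\tau_0=l$ on $I_l$. Suppose that $\tau_0,\dots,\tau_i$ have been defined, and let $\mathcal G_i$ be the $\sigma$-field they generate. Suppose also that on each atom with $\tau_i=k<\infty$ the curve $a\mapsto x_k(a)$ is a $k$-core. Apply Lemma 3.2(ii) to the $(k+1)$-arc supplied by Lemma 3.2(i). Set $\tau_{i+1}=l$ on the preimage of $I_l$ if $t_l-t_k\le T$, and set $\tau_{i+1}=\infty$ on the rest of the atom. If $\tau_i=\infty$, set $\tau_{i+1}=\infty$. This continues the induction.

On $\{\tau_i<\infty\}$, put
$$D_i=t_{\tau_{i+1}}-t_{\tau_i}\in(0,T]\cup\{\infty\}.$$
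Sums over $i$ are always restricted to the indices with $\tau_i<\infty$.

**Lemma 3.3.** On $\{\tau_i=k\}$ the following hold.

(i) $\mathbb P(|g(x_k)|\le u\mid\mathcal G_i)\le Cu/s_k$ for $u\ge0$.

(ii) $\mathbb P(D_i>t\mid\mathcal G_i)\asymp(\lambda_k/t)^\kappa$ for $\lambda_k\le t\le T$.

(iii) If $\tau_{i+1}=\infty$ and $|g(x_k)|>K\epsilon_k$, then $|x_{k+1}-x_k|\ge c\Delta$.

*Proof.* Part (i) follows from (7).

For (ii), let $l\ge k+1$ be the largest index with $t_l-t_k\le t$. Then $t<t_{l+1}-t_k\le2t$. The event $\{D_i>t\}$ is the part of the core between $X_0$ and the point $x$ that $\Phi_k$ sends to the outer end of $I_l$. At this point, $|g(x)|\le Cs_k$ and $h_k(x)\ge cs_k$. Lemma 3.2 therefore gives
$$h_k(x)^{1+\beta}\asymp\lambda_k+|g(\Phi_k(x))|^{1+\beta}\asymp\lambda_k+t_{l+1}-t_{k+1}\asymp t .$$
Hence
$$|g(x)|/s_k=(s_k/h_k(x))^{1/\beta}\asymp(\lambda_k/t)^\kappa ,$$
and (7) proves (ii).

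For (iii), take $t=T$. On $\{D_i>T\}$ we have $h_k(x_k)\ge h_k(x)\ge c\Delta$, and Lemma 2.1(i) applies. □

**Proposition 3.1.** Let $Q=\mathbb E\sum_i\lambda_{\tau_i}^\kappa$.

(i) $Q\le C\Delta^{1/\beta}$.

(ii) If $S=\infty$, then almost surely some $\tau_i$ is infinite.

(iii) If $S<\infty$, then $Q\le C(S+\lambda_1^{3\kappa/4})$.

*Proof.* By Lemma 3.3(ii),
$$\lambda_{\tau_i}^\kappa\le CT^\kappa\,\mathbb P(\tau_{i+1}=\infty\mid\mathcal G_i)\quad\text{on }\{\tau_i<\infty\}.$$
The events $\{\tau_i<\infty=\tau_{i+1}\}$ are disjoint and $T^\kappa\asymp\Delta^{1/\beta}$. This proves (i).

Define $\omega(t)=\pi(\lambda_k)/\lambda_k$ for $t_k\le t<t_{k+1}$, and $\omega(t)=\omega(0)$ for $t<0$. Then $\omega\le1$ is nonincreasing and $\int_0^\infty\omega=S$. Integrating the tail in Lemma 3.3(ii) gives, on $\{\tau_i=k\}$,
$$\mathbb E[\min\{D_i,T\}\mid\mathcal G_i]\le C\begin{cases}\lambda_k,&\kappa>1,\\ \lambda_k\log(3+1/\lambda_k),&\kappa=1,\\ \lambda_k^\kappa,&\kappa<1.\end{cases}$$
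In each case the right side equals $C\lambda_k^\kappa/\omega(t_k)$. So $\sum_i\omega(t_{\tau_i})\min\{D_i,T\}$ has expectation at most $CQ<\infty$. If all $\tau_i$ are finite, this sum is at least $\int_{t_{\tau_0}}^\infty\omega$, which is infinite when $S=\infty$. This proves (ii).

If $S<\infty$, then $\kappa\ge1$. For $\kappa>1$ we have $Q\le S$, because the $\tau_i$ are distinct. Let $\kappa=1$ and put $t_*=\lambda_1^{3/4}\le T$. On $\{\tau_i=k\}$, the lower bound in Lemma 3.3(ii) gives
$$\mathbb E[\min\{D_i,t_*\}\mid\mathcal G_i]\ge c\lambda_k\log(t_*/\lambda_k)\ge c\lambda_k/\omega(t_k).$$
The intervals $[t_{\tau_i},t_{\tau_i}+\min\{D_i,t_*\})$ are disjoint, and $\omega(t_{\tau_i})\le\omega(t-t_*)$ on the $i$-th one. Hence
$$cQ\le\mathbb E\sum_i\omega(t_{\tau_i})\min\{D_i,t_*\}\le\int_0^\infty\omega(t-t_*)\,dt\le S+t_* .\qquad\square$$

Given a small $\delta$, we shall use this construction with $\Delta=C_0\delta$. The constant $C_0\ge1$ is chosen so that $[0,\delta]\subset J$ and the step in Lemma 3.3(iii) is longer than $\delta$. The map $(z,a)\mapsto z+a\nu(z)$ parametrizes $U_\delta$ with Jacobian $\asymp1$. By Fubini's theorem, every Borel set $Z$ of starting points satisfies
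$$\frac{\operatorname{vol}(Z\cap U_\delta)}{\operatorname{vol}(U_\delta)}\le C\sup_{z,\pm}\mathbb P(x_1\in Z). \tag{9}$$

### 3.2 Divergence and Convergence Results

Throughout this subsection there is no smoothing. In the theorems below, $\bar\delta>0$ denotes a sufficiently small constant depending only on $f,g,y,r,\alpha$.

**Theorem 3.1.** Assume (A) and (3). Let $m=1$ and $S=\infty$; the latter always holds if $\alpha<\alpha_*$.

(i) If $0<\delta\le\bar\delta$ and $\lambda_1\le\delta^4$, then for almost every $x_1\in U_\delta$ some step of (2) is longer than $\delta$.

(ii) There is a countable set $\Gamma$, depending only on $f,g,y,r,\alpha$, with the following property. If no $\gamma_k$ lies in $\Gamma$, then for almost every $x_1\in R^n$ the run is defined and is not successful. In particular, it does not converge to a feasible point.

*Proof.* (i) By Proposition 3.1(ii), almost surely there is $i$ with $\tau_i<\infty=\tau_{i+1}$. By Lemma 3.3(i), $g(x_{\tau_i})\ne0$ almost surely. Now apply Lemma 3.3(iii) and (9).

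(ii) Consider the sets
$$Z_\gamma=\{x\notin X_0:\det(I-\gamma\nabla^2L(x))=0\}.$$
Each point lies in at most $n$ of them. Hence the set $\Gamma$ of those $\gamma$ for which $Z_\gamma$ has positive measure is countable. If $\gamma_k\notin\Gamma$, the inverse function theorem shows that preimages of null sets under $\Phi_k$ are null. In particular, almost every run avoids $X_0$.

For a successful run there is $k$ such that $\lambda_k\le\bar\delta^4$, $x_k\in U_{\bar\delta}$, and no step from time $k$ on is longer than $\bar\delta$. By (i), applied from time $k$, such points $x_k$ form a null set. So the corresponding points $x_1$ form a null set for each $k$. □

**Theorem 3.2.** Assume (A) and (3). Let $S<\infty$, $0<\delta\le\bar\delta$ and $\lambda_1\le\delta^4$, and let $x_1$ be uniformly distributed in $U_\delta$. Suppose that one of the following holds:

(a) $m=1$;

(b) $m$ is arbitrary, $\alpha>\alpha_*$, and the $\gamma_k$ are uniformly distributed in $[\lambda_k,2\lambda_k]$, independently of each other and of $x_1$.

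Then the run is successful with probability at least
$$1-C\delta^{-1/\beta}\big(S+\lambda_1^{3\kappa/4}\big).$$
Under (B), all limit points of a successful run are KKT points of (CP).

*Proof.* The last statement is Proposition 2.1(ii).

(a) The upper bound in Lemma 3.3(ii) holds trivially for $t<\lambda_k$. Hence
$$\sum_i\mathbb P(\tau_i<\infty,\ D_i>t)\le Ct^{-\kappa}Q,\qquad0<t\le T .$$
Taking $t=T$ shows that all $\tau_i$ are finite with probability at least $1-C\Delta^{-1/\beta}Q$. On this event, $D_i\to0$ almost surely by the Borel–Cantelli lemma, and $x_j\in R_j$ for all $j$.

By Lemma 3.2(ii) and the monotonicity of $\lambda_k$,
$$|g(x_j)|^{1+\beta}\le CD_i,\qquad\tau_i<j\le\tau_{i+1}.$$
So $g(x_j)\to0$. By (6), $h_j(x_j)\to0$, and therefore the step lengths tend to zero. Proposition 3.1(iii) and (9) give the stated probability.

(b) Let $E_k$ be the event that $h_j(x_j)\le\delta$ for all $j\le k$, where $h_j=\infty$ on $X_0$. On $E_k$, Lemma 2.1(i) and (ii) give
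$$d(x_{j+1})\le\max\{d(x_j),Ks_j+C\delta\},\qquad j\le k .$$
So these iterates stay within $O(\delta)$ of $X_0$. We claim that, on $E_k$,
$$\operatorname{Prob}\big(|g(x_{k+1})|\le u\mid x_1,\dots,x_k\big)\le Cu/s_k,\qquad u\geq0. \tag{10}$$
If $d(x_k)\ge Ks_k$, then $|g(x_{k+1})|\ge cs_k$ by Lemma 2.1(ii), and (10) follows. Otherwise $h_k(x_k)\ge cs_k$. By Lemma 2.1(iii), the inequality $|\xi_k^Tg(x_{k+1})|\le\sqrt m\,u$ then confines $\gamma_k/\lambda_k$ to an interval of length at most $Cu/s_k$. This proves (10).

Taking $u=(\lambda_k/b)^{1/\beta}$ in (10), we get for every $b>0$
$$\operatorname{Prob}\big(E_k\cap\{h_{k+1}(x_{k+1})>b\}\big)\le Cb^{-1/\beta}\lambda_k^\kappa .$$
Since $s_1\le\delta$, we also have
$$\operatorname{Prob}(h_1(x_1)>\delta)\le C\delta^{-1}(\lambda_1/\delta)^{1/\beta}\le C\delta^{-1/\beta}\lambda_1^\kappa .$$
Thus all $E_k$ occur with probability at least $1-C\delta^{-1/\beta}S$. On this event, $h_k(x_k)\to0$ almost surely by the Borel–Cantelli lemma. Lemma 2.1(i) and Proposition 2.1(i) complete the proof. □

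**Corollary 3.1.** Assume (A), and let $m=1$. If $\alpha<\alpha_*$, the conclusions of Theorem 3.1 hold for every choice of step sizes satisfying (3). If $\alpha\ge\alpha_*$, $0<\delta\le\bar\delta$ and $\gamma_k=\lambda_k=\bar\lambda/(k\log(k+1))$, then the fraction of points of $U_\delta$ whose run is successful tends to one as $\bar\lambda\to0$.

*Proof.* In the first case $S=\sum\lambda_k=\infty$. In the second case $S$ is finite and tends to zero with $\bar\lambda$. □

For $\lambda_k=\bar\lambda k^{-a}$ with $0<a\le1$, we have $S<\infty$ exactly when
$$a>(1-\alpha)(2-\alpha).$$
The square-root penalty thus needs $a>3/4$, and the usual choice $a=1/2$ fails for it.

In the simplest problem the dichotomy is global, and it needs no smallness assumption or exceptional set.

**Example 3.1.** Let $n=m=1$, $f=0$, $g(x)=x$ and $y=0$, so that $L=r|x|^\alpha$. Under (3), almost every run converges to $0$ if $S<\infty$, and almost every run is unbounded if $S=\infty$.

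Indeed, $\Phi_k$ maps each open half-line diffeomorphically onto $R$, so preimages of null sets are null. Multiplying the iterates by $\sigma$ and the step sizes by $\sigma^{1+\beta}$ gives another run, and does not affect the finiteness of $S$.

Let $S=\infty$. A run bounded by an integer $M$ is scaled by $\sigma=\bar\delta/(3M)$ into a run in $U_{\bar\delta}$ with no step longer than $\bar\delta$. Theorem 3.1(i), applied from a late time, shows that such runs start in a null set.

Let $S<\infty$. Then $\beta<3/4$, and $\pi(\sigma^{1+\beta}\lambda)\le\sigma^{1/\beta}\pi(\lambda)$ for $\sigma\le1$. By Theorem 3.2(a), the unsuccessful starting points in $(-\bar\delta/\sigma,\bar\delta/\sigma)$ have measure $O(\sigma^{3/(4\beta)-1})$. This tends to zero as $\sigma\to0$.

**Remark 3.1.** Theorem 3.1(i) is local in nature. Let $m=1$, $g(\bar x)=0$ and $\nabla g(\bar x)\ne0$, with no assumption on the rest of $X_0$. Outside a small ball around $\bar x$, use a cutoff function to replace $g$ by $\nabla g(\bar x)^T(x-\bar x)+|x-\bar x|^2$. The modified constraint satisfies (A). Hence, if $S=\infty$ and $\lambda_1$ is small, almost every run started in a fixed small ball around $\bar x$ leaves that ball. This is so even when $\bar x$ is a strict local minimizer of $L$.

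## 4 The Gradient Method for Smoothed Augmented Lagrangians

We now determine how much smoothing is needed when $S=\infty$, and in particular for every order $\alpha<\alpha_*$.

**Theorem 4.1.** Assume (A) and (3). Let $m=1$, $S=\infty$ and
$$\epsilon_k\le B\lambda_k^{1/(1-\alpha)}\quad\text{for all }k .$$
Let $0<\delta\le\bar\delta$ and $\lambda_1\le\delta^4$. Then the starting points for which no step is longer than $\delta$ fill at most a fraction $CB\delta^{1/(1-\alpha)}$ of $U_\delta$.

*Proof.* If $KB\Delta^{1/\beta}>1$, the bound is trivial for large $C$. Otherwise (5) holds. By Proposition 3.1(ii) and Lemma 3.3(iii), almost every run with no step longer than $\delta$ satisfies $|g(x_{\tau_i})|\le K\epsilon_{\tau_i}$ for some $i$. By Lemma 3.3(i) and Proposition 3.1(i), this event has probability at most
$$C\,\mathbb E\sum_i\frac{\epsilon_{\tau_i}}{s_{\tau_i}}\le CBQ\le CB\Delta^{1/\beta}.$$
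Now apply (9). □

For any fixed $B$, the fraction in Theorem 4.1 is arbitrarily small in a thin enough tube, and reducing the step sizes further does not help. The next theorem shows that the exponent $1/(1-\alpha)$ is exact.

**Theorem 4.2.** Assume (A) and (3), with arbitrary $m$ and $0<\alpha<1$. Let $0<\epsilon_k\to0$ and $\lambda_k/\epsilon_k^{1-\alpha}\to0$. Suppose that $d(x_1)$, $\sup\epsilon_k$ and $\sup\lambda_k/\epsilon_k^{1-\alpha}$ are at most $\bar\delta$. Then the run is successful. Under (B), all its limit points are KKT points of (CP).

*Proof.* If $x_k\in V$, then (1) and (2) give $|x_{k+1}-x_k|\le C\lambda_k\epsilon_k^{-\beta}$. Apply Proposition 2.1 with $\sigma_k=C\lambda_k\epsilon_k^{-\beta}$. □

**Remark 4.1.** The positive results hold for every fixed $r>0$, whereas the convergence theorems of [9] let $r_k\to\infty$. Increasing the penalty parameter does not remove the lower bounds. The proofs of Theorems 3.1(i) and 4.1 use $F$ only through bounds on its derivatives in $V$. They therefore remain valid if step $k$ uses prescribed bounded multipliers $y_k$ and parameters $r_k\ge r$, provided that (3) is imposed on $\gamma_kr_k/r$. One simply replaces $F$ by $(r/r_k)(f+y_k^Tg)$.

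**Remark 4.2.** By Fubini's theorem, the lower bounds also apply to the randomized step sizes of Theorem 3.2(b). So $\alpha_*$ is the threshold for these methods on the whole class of programs satisfying (A). The lower bounds are proved for $m=1$, and particular programs with several constraints may tolerate a smaller order. They do not cover line searches or normalized steps, which are not of the form (2)–(3). Our positive results concern first-order conditions only.
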